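# Exact Algorithms and Lower Bounds for Maximum Transportation with Permutable Supply Vector and Capacitated Star Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the transportation problem with $p$ permutable supplies requires trying all $p!$ permutations. For profits in $\{0,\dots,W\}$ we solve it, up to polynomial factors, in time $(4(W+1))^p$ with unit demands and $4^p(W+1)^{2p}$ with arbitrary demands. Under the Strong Exponential Time Hypothesis the base cannot be less than $W+1$ for any fixed $W$, and time $(p!)^{1-\varepsilon}$ is impossible for unrestricted profits. We also treat approximation schemes and star packing in general graphs.

**Key Words.** Transportation problem, Star packing, Exact algorithm, Submodular function, Exponential time hypothesis.

## 1. Introduction

An instance of MAXIMUM TRANSPORTATION WITH PERMUTABLE SUPPLY VECTOR (TPS) has a set $V_1=\{1,\dots,p\}$ of *sites* and a set $V_2$ of $n$ *customers* with integer demands $b_j\ge0$. A unit shipped from $v$ to $j$ earns a *profit* $w_{vj}\ge 0$. We are also given a multiset $c=\{c_1\ge\dots\ge c_p\}$ of non-negative integer *supplies*, or *sizes*, whose sum is the total demand. A *placement* is a vector $x=(x_v)_{v\in V_1}$ that is a rearrangement of $c$. Its value $val(x)$ is the optimum of the transportation problem with supply $x_v$ at site $v$. The goal is a placement of maximum value.

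With unit demands, TPS asks for disjoint stars of prescribed sizes centered in $V_1$. We call this case STAR PACKING IN BIPARTITE GRAPHS. In STAR PACKING IN GENERAL GRAPHS the input is a complete graph on $\sum_i(c_i+1)$ vertices with non-negative edge weights, and any vertex may be a center.

Since $val(x)$ is computable in polynomial time, TPS can be solved by trying $p!$ placements. Is this necessary? For many permutation problems, dynamic programming over subsets replaces the factorial by a single exponential [10]. That method does not apply directly here. The customers that a set of sites leaves to the others depend on how the supplies are arranged on that set, and not only on which supplies it uses. We show that the answer is governed by the range of the profits.

*Previous Work.* Meusel and Burkard [18] and Hujter, Klinz, and Woeginger [11] proved NP-hardness and identified polynomial cases, such as supplies in $\{0,1,2\}$. Arkin, Hassin, Rubinstein, and Sviridenko [1] gave a $\frac12$-approximation for TPS and a $\frac13$-approximation for general graphs. We know of no earlier exact algorithm whose dependence on $p$ is $2^{o(p\log p)}$, even for 0/1 profits.

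The closest exact results concern general factors and star forests. Gutin et al. [9] considered bipartite graphs in which the $p$ vertices of one side have lists of allowed degrees and the other vertices have prescribed degrees. Their algorithm is doubly exponential in $p$, and it is still used as a subroutine in recent work [3]. Dey et al. [7] find a largest common star forest of two graphs in time doubly exponential in their vertex cover numbers. Testing whether a graph contains a given star forest is a special case. Lower bounds of the form $2^{\Omega(p\log p)}$ are known, under the Exponential Time Hypothesis, for permutation constraint satisfaction [14] and subgraph isomorphism [5].

Our algorithms count solutions by a sum with cancellations, in the spirit of [2]. The identity behind the sum (Lemma 1) is not new. It is a form of the decomposition of a base polytope into cones given by Derksen and Fink [6, Section 4], and of the Lawrence–Varchenko decomposition [15]. Our short proof uses the conical contraction argument of Quillen [20]. What we add is that the identity can be summed over all placements by dynamic programming.

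*Our Results.* The notation $O^*$ hides factors polynomial in the input length, and $W\ge1$ is an integer. The Strong Exponential Time Hypothesis (SETH) and the Gap Exponential Time Hypothesis (Gap-ETH) are stated where they are used. We prove the following.

- TPS with 0/1 profits can be solved in time $O^*(4^p)$.
- TPS with profits in $\{0,\dots,W\}$ can be solved in time $O^*((4(W+1))^p)$ for unit demands, and $O^*(4^p(W+1)^{2p})$ for arbitrary demands.
- Under SETH, time $O^*((W+1-\varepsilon)^p)$ is impossible for every fixed $W$, and time $O^*((p!)^{1-\varepsilon})$ is impossible when profits may be as large as $p$. Both bounds hold for unit demands.
- The factor problem of [9] can be solved in time $O^*(2^p)$, and the base 2 is optimal under SETH.
- For arbitrary profits, TPS has a $(1-\varepsilon)$-approximation in time $O^*((11/\varepsilon)^p)$. Under Gap-ETH, time $(1/\varepsilon)^{\Omega(p)}$ is necessary for every small fixed $\varepsilon$.
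- Star packing in an $n$-vertex general graph with weights in $\{0,\dots,W\}$ can be solved in time $(4W+12)^\tau(nW)^{O(1)}$, where $\tau$ is the vertex cover number of the positive-weight edges.

All the algorithms are deterministic, and the exact ones use exponential space. For unit demands and fixed $W$, a factor of at most 4 remains between the bases in the upper and lower bounds.

## 2. Star Packing in Bipartite Graphs

In this section all demands are 1. We write $x(S)=\sum_{v\in S}x_v$, and $[P]$ is 1 if the statement $P$ holds and 0 otherwise.

### 2.1. Counting Algorithm

Hall's condition consists of $2^p$ inequalities. The following lemma replaces it by a signed sum in which each term tests only a nested family of sets.

**LEMMA 1.** *Let $h$ be a submodular function on the subsets of $\{1,\dots,p\}$ with $h(\emptyset)\ge0$. For an ordering $\sigma=(v_1,\dots,v_p)$ of $\{1,\dots,p\}$, put $S_i=\{v_1,\dots,v_i\}$ and $v_{p+1}=\infty$. Then*

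$$\sum_\sigma\ \prod_{i=1}^{p}\Big([v_i<v_{i+1}]-[h(S_i)<0]\Big)=[\,h(S)\ge0\text{ for all }S\,].\tag{1}$$

PROOF. Call $S$ *violated* if $h(S)<0$. Expand the products. We get a term $(-1)^{|I|}$ for each pair $(\sigma,I)$ such that $S_i$ is violated for $i\in I$ and $v_i<v_{i+1}$ for $i\notin I$. The sets $S_i$, $i\in I$, form a chain of violated sets. Every such chain, including the empty one, comes from exactly one pair: the chain cuts $\{1,\dots,p\}$ into successive layers, and $\sigma$ must list each layer in increasing order. So the left side of (1) equals $\sum_{\mathcal C}(-1)^{|\mathcal C|}$, taken over all chains $\mathcal C$ of violated sets. If no set is violated, this sum is 1.

Otherwise let $Z$ minimize $h$. Then $Z$ is violated and non-empty. If $S$ is violated, then so is $S\cup Z$, because

$$h(S\cup Z)\le h(S)+h(Z)-h(S\cap Z)\le h(S)<0 .$$

Given a chain $\mathcal C$, let $S$ be the largest member of $\mathcal C\cup\{\emptyset\}$ that does not contain $Z$. The set $S\cup Z$ is violated. It contains $S$ and is contained in every member of $\mathcal C$ larger than $S$. Hence we obtain another chain by adding $S\cup Z$ to $\mathcal C$ if it is absent, or removing it if it is present. This operation does not change $S$, so it is an involution. It changes the parity of $|\mathcal C|$, so the sum is 0. □

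Let $f$ be submodular with $f(\emptyset)\ge0$. Call a placement *$f$-feasible* if $x(S)\le f(S)$ for all $S\subseteq V_1$. Algorithm Count (Figure 1) sums (1), with $h(S)=f(S)-x(S)$, over all placements. A state $(S,T,u)$ records the sites listed so far, the submultiset $T$ of $c$ placed on them, and the last site listed. We write $\Sigma T$ for the sum of $T$. The vector $q$ is needed only in Section 2.2.

```
Count
  input
    A submodular f with f(∅) ≥ 0, a multiset c, an integer vector q ≥ 0.
  returns
    The polynomial Σ z^(q·x), summed over the f-feasible placements x.
  begin
    D(∅,∅,0) := 1, and all other entries of D are 0.
    for every state (S,T,u), in order of increasing |S|
      for every site v ∉ S and every distinct value a in c − T
        Add ([u < v] − [ΣT > f(S)]) · z^(q_v·a) · D(S,T,u)
          to D(S ∪ {v}, T + {a}, v).
    return [Σc ≤ f(V1)] · Σ_u D(V1,c,u).
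  end Count
```

**Fig. 1.** Algorithm Count.

Let $\mu\le2^p$ be the number of distinct submultisets of $c$. If $c$ has $d$ distinct values, then $\mu\le(1+p/d)^d$. In particular, $\mu=2^{o(p)}$ when $d=o(p)$.

**THEOREM 2.** *Count returns the stated polynomial. Consequently, star packing in bipartite graphs with 0/1 profits can be solved in time $O^*(2^p\mu)\le O^*(4^p)$.*

PROOF. The sequences of $p$ transitions from the initial state correspond bijectively to the pairs $(\sigma,x)$ of an ordering and a placement. The first transition has sign factor 1, since $f(\emptyset)\ge0$. Transition $i+1$ supplies the $i$th factor of (1), and the last line supplies the $p$th. The powers of $z$ multiply to $z^{q\cdot x}$. Summing over $\sigma$ for each fixed $x$ and applying Lemma 1 proves the first claim.

There are at most $(p+1)2^p\mu$ states, each with at most $p^2$ transitions. All coefficients have absolute value at most $(p!)^2$.

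For 0/1 profits, let $N(S)$ be the set of customers with profit 1 at some site of $S$. Any partial assignment of customers that respects $x$ can be completed. So, by the deficiency form of Hall's theorem, $val(x)\ge n-\delta$ if and only if $x$ is $f$-feasible for the submodular function $f(S)=|N(S)|+\delta$. Run Count with $q=0$ and find the least integer $\delta\ge0$ for which the result is non-zero.

The cancellation occurs separately for each $x$. Hence Count remains correct if we restrict the values allowed at each site. Fixing $x_1,x_2,\dots$ in turn gives an optimal placement after at most $p^2$ further runs. □

The same method applies to the problem of Gutin et al. [9]. SETH [12] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O^*(2^{(1-\delta)N})$.

**COROLLARY 3.** *Let $(V_1,V_2,E)$ be a bipartite graph with $|V_1|=p$, a list $R_v$ for each $v\in V_1$, and an integer $d_j\ge0$ for each $j\in V_2$. In time $O^*(2^p)$ one can decide whether some subgraph has degree in $R_v$ at every $v$ and degree $d_j$ at every $j$. Under SETH, time $O^*((2-\varepsilon)^p)$ is impossible.*

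PROOF. We may assume that all the numbers lie between 0 and $|E|$. Let $e(j,S)$ be the number of edges between $j$ and $S$, and put $f(S)=\sum_j\min\{d_j,e(j,S)\}$. This function is submodular. By the max-flow min-cut theorem, a degree vector $x$ on $V_1$ is attainable exactly when $x(V_1)=\sum_jd_j$ and $x(S)\le f(S)$ for all $S$.

In Count, store only the number $\Sigma T$ in place of $T$, let $a$ range over $R_v$, and require the final sum to be $\sum_j d_j$. This counts the attainable vectors in $\prod_vR_v$ using $O^*(2^p)$ states.

Under SETH, HITTING SET on $p$ elements has no $O^*((2-\varepsilon)^p)$ algorithm [4]. Given $m$ sets and a target size $k$, take the incidence graph with the elements as $V_1$. Add to $V_2$ another $(k-1)m$ vertices adjacent to all elements. Put $d_j=1$ and $R_v=\{0,m\}$. The required subgraph exists exactly when some $k$ elements hit all the sets. □

### 2.2. Price Algorithm

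Now let the profits lie in $\{0,\dots,W\}$. Given integer *prices* $q=(q_v)_{v\in V_1}$, put

$$\beta_j(q)=\max_v\,(w_{vj}-q_v),\qquad L(q,x)=q\cdot x+\sum_j\beta_j(q).$$

An edge $(v,j)$ is *tight* if $w_{vj}=q_v+\beta_j(q)$. Let $N_q(S)$ be the set of customers with a tight edge to $S$.

**LEMMA 4.** *Let $x\ge0$ be an integer vector with $x(V_1)=n$. If*

$$x(S)\le|N_q(S)|\quad\text{for all }S\subseteq V_1,\tag{2}$$

*then $val(x)=L(q,x)$. Moreover, (2) holds for some $q\in\{0,\dots,W\}^{V_1}$.*

PROOF. An assignment with loads $x$ has profit at most $L(q,x)$, with equality exactly when it uses only tight edges. By Hall's theorem, such an assignment exists exactly when (2) holds. Thus (2) is equivalent to $val(x)=L(q,x)$.

By linear programming duality and total unimodularity, $val(x)=L(q,x)$ for some integer vector $q$. Adding a constant to all prices does not change $L$, so assume $\min_vq_v=0$. Then $\beta_j(q)\ge0$ for all $j$. Lowering every price above $W$ to $W$ therefore changes no $\beta_j$ and does not increase $L$. Since $L\ge val(x)$ always, equality is preserved. □

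Algorithm Price (Figure 2) enumerates prices instead of placements.

```
Price
  input
    Profits in {0,...,W} and a multiset c of sizes.
  returns
    The maximum value of a placement.
  begin
    for every q in {0,...,W}^p
      P_q := Count(f,c,q), where f(S) = |N_q(S)|.
    return the maximum of deg P_q + Σ_j β_j(q) over all q with P_q ≠ 0.
  end Price
```

**Fig. 2.** Algorithm Price.

**THEOREM 5.** *Star packing in bipartite graphs with profits in $\{0,\dots,W\}$ can be solved in time $O^*(2^p\mu(W+1)^p)\le O^*((4(W+1))^p)$.*

PROOF. If $W\ge p$, trying all placements is fast enough. Otherwise run Price. By Theorem 2, the exponents in $P_q$ are the numbers $q\cdot x$ for the placements $x$ that satisfy (2). By Lemma 4, adding $\sum_j\beta_j(q)$ to such an exponent gives $val(x)$, and every placement satisfies (2) for some $q$. So Price returns the optimum. All polynomials have degree at most $Wn\le pn$, which gives the time bound. A placement is recovered as in Theorem 2. □

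### 2.3. Lower Bounds

We now show that the factor $(W+1)^p$ cannot be avoided. In our construction, the size placed at a site forces the price of that site. Additional customers then evaluate a prescribed function of the prices.

Let $V_0$ be a set of $r\ge1$ sites, and let $Q$ be a multiset of $r$ numbers from $\{0,\dots,W\}$. An *arrangement* is a vector $q\in\{0,\dots,W\}^{V_0}$ whose multiset of entries is $Q$. A *test* is any vector $t\in\{0,\dots,W\}^{V_0}$, and its *gain* is

$$g_t(q)=\max\Big\{0,\ \max_{v\in V_0}(t_v-q_v)\Big\}.$$

**LEMMA 6.** *Let $\mathcal T$ be a multiset of tests, and let $M\ge1$ be an integer such that each site is in the support of at most $M$ of them. One can construct an instance with $r+1$ sites, $O(MWr+|\mathcal T|)$ customers, profits in $\{0,\dots,W\}$, and at most $W+2$ distinct sizes, whose optimum is*

$$C+\max_q\sum_{t\in\mathcal T}g_t(q).$$

*Here $q$ ranges over the arrangements of $Q$, and $C$ is an explicit number.*

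PROOF. Add to $V_0$ a site $o$, the *hub*. There are three kinds of customers, and all profits not mentioned are 0.

- For each $v\in V_0$ and $s\in\{0,\dots,W\}$ there are $2M$ *private* customers of $v$, with profit $s$ at $v$.
- For each $t\in\mathcal T$ there is one customer, with profit $t_v$ at each $v\in V_0$.
- There are $2n_0$ *hub customers*, with profit $W$ at $o$. Here $n_0=2M(W+1)r+|\mathcal T|$ is the number of customers of the first two kinds.

For each $s\in Q$ there is a size $a(s)=(2(W-s)+1)M$. These sizes add up to less than $n_0$. One more size, which exceeds $2n_0$, brings the total to $3n_0$.

If the largest size is not at $o$, then fewer than $n_0$ hub customers earn a profit, and the value is less than $2n_0W$. If it is at $o$, the value is at least $2n_0W$. So we need only consider the placements with $x_v=a(q_v)$ on $V_0$, where $q$ is an arrangement.

Use $q$ as the prices, with $q_o=0$. Then $\beta_j$ equals $\max\{0,s-q_v\}$ for a private customer, $g_t(q)$ for a test, and $W$ for a hub customer. Assign each test with positive gain to a site attaining that gain. This site lies in the support of the test. Give each $v\in V_0$ its $2M(W-q_v)$ private customers with $s>q_v$. The room left at $v$ is between 0 and $M$, and we fill it with private customers with $s=q_v$.

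Every remaining customer is a hub customer or has $\beta_j=0$. Assign them all to $o$. Only tight edges have been used, so $val(x)=L(q,x)=C+\sum_tg_t(q)$, where

$$C=2n_0W+\sum_{s\in Q}\Big(s\,a(s)+2M\sum_{s'=s}^{W}(s'-s)\Big).\qquad\square$$

A sum of gains is a convex function of $q$. Nevertheless, it can express any local condition, up to a term that is invariant under permutations.

**LEMMA 7.** *Let $Y\subseteq V_0$, and let $F(q)$ be a 0/1-valued function of at most $k$ coordinates, all in $Y$. One can construct a multiset of $(|Y|(W+1))^{O(k)}$ tests, supported in $Y$, whose gains add up to $F+G$, where $G$ is a symmetric function of $(q_v)_{v\in Y}$.*

PROOF. For a test $t$, put $t^-_v=\max\{0,t_v-1\}$. Then $g_{t^-}=\max\{0,g_t-1\}$, and hence

$$[q_v\ge t_v\text{ for all }v]=1-g_t(q)+g_{t^-}(q).\tag{3}$$

Write $F$ as a sum of at most $(W+1)^k$ products of indicators $[q_v=s]$. Substitute $[q_v=s]=[q_v\ge s]-[q_v\ge s+1]$ and expand, dropping the terms with threshold $W+1$. This expresses $F$ as a signed sum of at most $\Lambda=(2W+2)^k$ functions of the form (3).

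Let $\mathcal A$ be the set of all tests supported on at most $k$ sites of $Y$, so that $|\mathcal A|\le(|Y|W+1)^k$. By (3), $F$ is a constant plus $\sum_{t\in\mathcal A}\lambda_tg_t$, with integers $|\lambda_t|\le\Lambda$. Take $\Lambda+\lambda_t$ copies of each $t\in\mathcal A$. Their gains add up to $F$, plus a constant, plus $\Lambda\sum_{t\in\mathcal A}g_t$. The last sum is symmetric, because $\mathcal A$ is invariant under permutations of $Y$. □

The next proof borrows two standard devices: encoding variables in groups [16], and enumerating multiplicities to turn an assignment into a permutation [5].

**THEOREM 8.** *Assume SETH and let $0<\varepsilon<1$. Star packing in bipartite graphs with profits in $\{0,\dots,W\}$ cannot be solved*

(a) *in time $O^*((W+1-\varepsilon)^p)$ for any fixed $W$, even with at most $W+2$ distinct sizes;*

(b) *in time $O^*((p!)^{1-\varepsilon})$ when $W$ is part of the input, even if $W<p$.*

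PROOF. Take a $k$-CNF formula on $N$ variables. Let $\gamma$ and $\ell$ be integers, chosen below, with $2^\ell\le(W+1)^\gamma$. Split the variables into groups of at most $\ell$. Give each group $\gamma$ sites, and fix a surjection from $\{0,\dots,W\}^\gamma$ onto its truth assignments. There are $r=\gamma\lceil N/\ell\rceil$ sites, and every vector $q$ encodes a truth assignment.

Each clause is a function of at most $k\gamma$ coordinates of $q$. Apply Lemma 7 to each clause with $Y=V_0$. Then apply Lemma 6 to the union $\mathcal T$ of the resulting multisets, with $M=|\mathcal T|+r+3$. The symmetric terms are constant on the arrangements of $Q$. So the optimum is a computable constant plus the largest number of clauses satisfied by an arrangement of $Q$. Trying every multiset $Q$ decides satisfiability. In both cases below, the instances have $p=r+1$ sites and, for fixed $k$, size polynomial in $N$.

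(a) Put $\ell=\lfloor\gamma\log_2(W+1)\rfloor$. Choose the constant $\gamma$ so large that $(W+1-\varepsilon)^\gamma\le2^{(1-\delta)\ell}$ for some $\delta>0$. Note that $\delta$ does not depend on $k$. There are at most $(r+1)^{W+1}$ multisets $Q$, so $k$-SAT would be solved in time $O^*(2^{(1-\delta)N})$.

(b) Put $\gamma=1$, $\ell=\lfloor\log_2(N/\log_2N)\rfloor$, and $W=2^\ell-1$. Then $W<r$ and $\log_2p!\le(1+o(1))N$. There are $\binom{r+W}{W}\le4^r=2^{o(N)}$ multisets $Q$. So $k$-SAT would be solved in time $2^{(1-\varepsilon+o(1))N}$. □

In particular, for 0/1 profits and $o(p)$ distinct sizes, the base 2 given by Theorem 2 is optimal under SETH.

## 3. Maximum Transportation with Permutable Supply

We now allow arbitrary supplies and demands, written in binary.

### 3.1. Exact Algorithm

**THEOREM 9.** *TPS can be solved in time $O^*(4^p)$ for 0/1 profits, and in time $O^*(4^p(W+1)^{2p})$ for profits in $\{0,\dots,W\}$.*

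PROOF. Regard customer $j$ as $b_j$ identical customers, without listing them. Then $|N(S)|$ and $|N_q(S)|$ become total demands, and $\sum_j\beta_j$ becomes $\sum_jb_j\beta_j$. For 0/1 profits, find $\delta$ in Theorem 2 by binary search.

In Price, store each polynomial as a sorted list of its non-zero terms. Every exponent in $D(S,T,u)$ has the form $\sum_{a\in T}s_aa$, with one number $s_a\in\{0,\dots,W\}$ for each member of the multiset $T$. So each list has at most $(W+1)^p$ terms, and the bound follows. □

### 3.2. Approximation Scheme

A small loss in value removes the factorial for all profits. The algorithm groups the supplies geometrically by rank, much as in bin packing [13].

**THEOREM 10.** *For every $0<\varepsilon<1$, TPS with arbitrary non-negative rational profits has a $(1-\varepsilon)$-approximation algorithm running in time $O^*((11/\varepsilon)^p)$.*

PROOF. Put $k=\lceil1/\varepsilon\rceil-1$, $t_1=1$, and $t_{h+1}=t_h+\lceil t_h/k\rceil$. Class $h$ consists of the indices $m\le p$ with $t_h\le m<t_{h+1}$. Suppose there are $H$ non-empty classes, of cardinalities $n_1,\dots,n_H$. The algorithm tries every ordered partition of the sites into parts of these cardinalities. It places the supplies of class $h$ on part $h$ in an arbitrary order, and returns the best placement found.

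List the sites so that an optimal solution places $c_i$ at the $i$th one. Cut the list into consecutive groups of $k+1$. In each complete group, discard a site that earns the least. This loses at most a fraction $1/(k+1)\le\varepsilon$ of the profit. Move the discarded sites to the end of the list, and consider the partition defined by the new positions.

A surviving site in new position $m\ge t_h$ was preceded by at least $\lceil m/k\rceil-1$ discarded sites. Its old position was therefore at least $t_{h+1}-1$. Hence every supply of its class is at least its supply in the optimal solution. All surviving sites can keep their shipments, which proves the ratio.

To count the partitions, put $\rho=k/(k+1)$ and $y_h=(1-\rho)\rho^{H-h}$. Since $\sum_hy_h\le1$, the multinomial theorem gives $p!/\prod_hn_h!\le\prod_hy_h^{-n_h}$. If $m$ lies in a class $h<H$, then $p\ge t_H\ge m\rho^{-(H-h-1)}$. Thus $1/y_h\le2(k+1)p/m$, and this also holds for $h=H$. The number of partitions is at most

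$$\prod_{m=1}^p\frac{2(k+1)p}{m}\le(2e(k+1))^p\le(11/\varepsilon)^p.\qquad\square$$

We use Gap-ETH [8], [17] in its bounded-occurrence form, which follows from the usual form by the reduction of [19]. It asserts that there are constants $\delta,\eta>0$ and $\Delta$ with the following property. Among 3-CNF formulas on $N$ variables, each occurring in at most $\Delta$ clauses, no $O^*(2^{\delta N})$ algorithm distinguishes the satisfiable formulas from those in which every assignment falsifies at least $\eta N$ clauses.

**THEOREM 11.** *Assume Gap-ETH. There is a constant $\alpha>0$ such that, for every sufficiently small fixed $\varepsilon$, TPS has no $(1-\varepsilon)$-approximation algorithm running in time $O^*((1/\varepsilon)^{\alpha p})$, even with unit demands.*

PROOF. The reduction of Theorem 8 adds too large a constant to the objective. We reduce it by symmetrizing locally. Fix $\ell\ge1$ and put $K=W+1=2^{\ell+1}$. Let $V_0$ consist of $\lceil4N/(\ell K)\rceil$ *blocks* of $K$ sites, and let $Q$ contain each of $0,\dots,W$ once per block. A block is *regular* in an arrangement if it receives each value exactly once.

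In each block fix $K/4$ disjoint ordered pairs of sites. A pair $(u,v)$ encodes $\ell$ variables by the binary digits of $(q_u-q_v)\bmod2^\ell$. Every truth assignment is encoded by an arrangement in which all blocks are regular. Indeed, each pair needs values $s$ and $s+d$ modulo $K$, for a prescribed $d\in\{1,\dots,2^\ell\}$. After $i<K/4$ pairs of a block have received their values, at most $4i<K$ choices of $s$ are excluded. The unpaired sites take the values left over.

A clause depends on at most six coordinates. Apply Lemma 7 to it, with $Y$ the union of the blocks that it meets. This gives $K^{O(1)}$ tests. If these blocks are regular, the total gain of the tests is $F+G_0$, where $F$ is the truth value of the clause and $G_0$ is a constant. We have $G_0\ge-1$, since gains are non-negative. In any arrangement, the total gain therefore exceeds $F+G_0$ by at most $1+W\cdot(\text{number of tests})$. A block meets at most $\Delta\ell K$ clauses, so the sum of these bounds over its clauses is at most some integer $\Gamma=K^{O(1)}$.

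Next we penalize irregular blocks. For each block and each ordered pair $(u,v)$ of its sites, including $u=v$, take the test with $t_u=t_v=W$ and all other entries 0. Its gain is $W-\min\{q_u,q_v\}$. These gains add up over the block to $K^2W-\sum_{s=1}^Wm_s^2$, where $m_s$ is the number of sites of the block with $q_v\ge s$. The average of $m_s$ over the blocks is $K-s$. Hence the total over all blocks is a constant minus

$$\sum_{\text{blocks}}\ \sum_{s=1}^W\big(m_s-(K-s)\big)^2 .$$

A regular block contributes 0 to this sum, and an irregular block contributes at least 1. Take $\Gamma$ copies of each of these tests.

The total gain of an arrangement is now at most a computable constant plus the number of satisfied clauses, with equality when all blocks are regular. Apply Lemma 6 with $M=K^{O(1)}$. The optimum is a computable constant plus the maximum number of simultaneously satisfiable clauses. For $N\ge K$ it is at most $Wn\le K^{\kappa}N$, where $\kappa$ depends only on $\Delta$.

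So a $(1-\varepsilon)$-approximation with $\varepsilon K^{\kappa}<\eta$ distinguishes the two kinds of formulas. Given a small $\varepsilon$, take the largest $\ell$ that satisfies this inequality. Then $\ell=\Theta(\log(1/\varepsilon))$ and $p\le4N/\ell+K+1$. For fixed $\varepsilon$ the running time is $O^*(2^{O(\alpha N)})$, with a constant in the exponent that is independent of $\varepsilon$. This contradicts Gap-ETH when $\alpha$ is small. □

## 4. Star Packing in General Graphs

Let the graph have vertex set $V$, with $n=|V|=\sum_i(c_i+1)$, and weights in $\{0,\dots,W\}$. The role of the sites is now played by a minimum vertex cover $X$ of the positive-weight edges. Put $\tau=|X|$. Such a cover is found in time $O^*(2^\tau)$ by branching on edges. The new difficulty is that vertices outside $X$ may become centers, and are then unavailable as leaves.

A *core* is a family of vertex-disjoint stars with distinct indices in $\{1,\dots,\min(p,\tau)\}$, in which the star with index $i$ is of one of two kinds:

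- an *inner* star has its center in $X$ and exactly $c_i$ leaves;
- an *outer* star has its center outside $X$ and between 1 and $c_i$ leaves, all in $X$.

**LEMMA 12.** *Every core extends to a star packing, and the maximum weight of a core equals the maximum weight of a star packing.*

PROOF. Since $n=\sum_i(c_i+1)$, any disjoint stars with distinct indices $i$ and at most $c_i$ leaves can be completed to a packing. This does not decrease the weight.

Conversely, delete the zero-weight edges from an optimal packing and drop the stars that have no edges left. Each remaining star meets $X$, so at most $\min(p,\tau)$ remain. Those centered outside $X$ have all their leaves in $X$. Renumber the stars $1,2,\dots$ in their present order, which does not decrease their allowed sizes. Finally, fill the stars centered in $X$ with unused vertices. □

**THEOREM 13.** *Star packing in general graphs with weights in $\{0,\dots,W\}$ can be solved in time $(4W+12)^\tau(nW)^{O(1)}$.*

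PROOF. Enumerate the set $A\subseteq X$ of inner centers and the set $B\subseteq X\setminus A$ of leaves of outer stars. Put $J=V\setminus(A\cup B)$. Put $A'=A\cup\{o\}$, where $o$ is an artificial site with zero profits that takes the vertices not used by the core. Number the sites of $A'$ from 1.

A *plan* consists of:

- disjoint outer stars whose leaf sets partition $B$, with set of centers $U\subseteq V\setminus X$;
- distinct indices for these stars and for the vertices of $A$, where $v\in A$ with index $i$ has load $x_v=c_i$;
- an integer load $x_o\ge0$ such that $x(A')+|U|=|J|$.

Its value is the weight of the outer stars plus the optimum of the transportation problem from $A'$ to $J\setminus U$ with loads $x$. By Lemma 12, it suffices to find a plan of maximum value over all $A$ and $B$.

Enumerate $q\in\{0,\dots,W\}^{A'}$, and define $\beta_j$ and $N_q$ for the customer set $J$. These do not depend on $U$. Say that $q$ *certifies* a plan if the submodular function

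$$h(S)=|N_q(S)\setminus U|-x(S),\qquad S\subseteq A',$$

is non-negative. By Lemma 4, every plan is certified by some $q$, and a certified plan has value

$$\sum_{j\in J}\beta_j+q\cdot x+\sum_{j\in U}\big(w(j,Z_j)-\beta_j\big).\tag{4}$$

Here $Z_j$ is the leaf set of the outer star at $j$, and $w(j,Z_j)$ is its weight.

We sum (1) over all plans. Since $N_q(A')=J$, we have $h(A')=0$, so the last factor of (1) is 1. The other factors depend on $U$ only through a counter. Namely, $h(S)<0$ exactly when

$$m(S):=x(S)+|U\cap N_q(S)|>|N_q(S)|.$$

We can therefore generate an ordering of $A'$ and a plan together. Start with $S=\emptyset$, $m=0$, last site $u=0$, and term 1. Repeat the following steps until $S=A'$.

1. Choose $v\in A'\setminus S$. Choose an unused index for $v$, or a load in $\{0,\dots,n\}$ if $v=o$. Multiply the term by $([u<v]-[m>|N_q(S)|])\,z^{q_vx_v}$, and then add $x_v$ to $m$.
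2. Scan the vertices $j\notin X$ of $N_q(S\cup\{v\})\setminus N_q(S)$ in a fixed order. Either skip $j$ or make it an outer center. In the second case, choose an unused index $i$ and a non-empty set $Z_j$ of at most $c_i$ unused vertices of $B$. Then multiply the term by $z^{w(j,Z_j)-\beta_j}$ and add 1 to $m$.
3. Add $v$ to $S$ and put $u=v$.

Accept if, at the end, all of $B$ has been used and $m=|J|$.

For each ordering, every vertex outside $X$ is scanned exactly once. So the accepted sequences of choices correspond bijectively to the pairs of an ordering and a plan. At the start of each round, $m=m(S)$. By Lemma 1, the accepted terms add up to a Laurent polynomial to which each certified plan contributes one monomial and the other plans contribute nothing. The exponent of that monomial is (4) minus $\sum_{j\in J}\beta_j$. The largest exponent thus gives the value of the best certified plan.

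The sum is computed by dynamic programming. A state consists of $S$, the current site, the position in the scan, the counter $m\le n$, the set of used indices, and the used part of $B$. The used part of $B$ and the new set $Z_j$ together have at most $3^{|B|}$ possibilities. Exponents have absolute value $O(nW)$, and coefficients have polynomial length. Up to a factor $(nW)^{O(1)}$, the total time is

$$\sum_{A,B}(W+1)^{|A|}\,2^{|A|}\,3^{|B|}\,2^\tau=2^\tau\big(2(W+1)+3+1\big)^\tau=(4W+12)^\tau .$$

The cancellation occurs separately for each plan. So an optimal plan is recovered with polynomially many further runs, by fixing the indices, the outer centers, and the membership of each vertex in each $Z_j$, one decision at a time. □

Take $W=1$, and add stars of size 0 to account for unused vertices. It follows that one can decide in time $O^*(16^\tau)$ whether a graph with vertex cover number $\tau$ contains a given star forest as a subgraph.

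**REMARK 14.** Theorem 8 also holds for general graphs, with $\tau$ in place of $p$ in the running times. View its instances as complete graphs, with weight 0 between two sites and between two customers. The sites cover the positive edges, so $\tau\le p$. We claim that the optimum does not change.

Suppose a packing has a star centered at a customer. There are $p$ stars and $p$ sites, so some site $v$ is a leaf. Delete that star, the edge at $v$, and all zero-weight edges, and drop the stars left without edges. This loses at most $(p+1)W$. At least $M$ customers have their only positive edge at $v$, with weight $W$, and they are now unused. Every size is at least $M$, so we can replace the deleted star by one that joins $v$ to $M$ of them, and then complete the packing. The proof of Theorem 8 took $M>p+1$, so the weight has increased. Hence every optimal packing has its centers at the sites.

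## References

[1] E.M. Arkin, R. Hassin, S. Rubinstein, and M. Sviridenko, Approximations for maximum transportation with permutable supply vector and other capacitated star packing problems, *Algorithmica* **39** (2004), 175–187.

[2] A. Björklund, T. Husfeldt, and M. Koivisto, Set partitioning via inclusion-exclusion, *SIAM Journal on Computing* **39** (2009), 546–563.

[3] N. Bojikian, A. Firbas, R. Ganian, H.P. Hoang, and K. Szilágyi, Not all degree constraints are created equal when computing spanning trees, arXiv:2608.25530, 2026.

[4] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström, On problems as hard as CNF-SAT, *ACM Transactions on Algorithms* **12** (2016), Article 41.

[5] M. Cygan, F.V. Fomin, A. Golovnev, A.S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała, Tight lower bounds on graph embedding problems, *Journal of the ACM* **64** (2017), Article 18.

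[6] H. Derksen and A. Fink, Valuative invariants for polymatroids, *Advances in Mathematics* **225** (2010), 1840–1892.

[7] P. Dey, A. Dhar, A. Hota, S. Kolay, and A. Mitra, Parameterized complexity of finding a maximum common vertex subgraph without isolated vertices, arXiv:2602.10948, 2026.

[8] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[9] G. Gutin, E.J. Kim, A. Soleimanfallah, S. Szeider, and A. Yeo, Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming, *Algorithmica* **64** (2012), 112–125.

[10] M. Held and R.M. Karp, A dynamic programming approach to sequencing problems, *Journal of the SIAM* **10** (1962), 196–210.

[11] M. Hujter, B. Klinz, and G. Woeginger, A note on the complexity of the transportation problem with a permutable demand vector, *Mathematical Methods of Operations Research* **50** (1999), 9–16.

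[12] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *Journal of Computer and System Sciences* **62** (2001), 367–375.

[13] N. Karmarkar and R.M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, *Proceedings of FOCS*, 1982, 312–320.

[14] E.J. Kim and D. Gonçalves, On exact algorithms for permutation CSP, arXiv:1203.2801, 2012.

[15] J. Lawrence, Polytope volume computation, *Mathematics of Computation* **57** (1991), 259–271.

[16] D. Lokshtanov, D. Marx, and S. Saurabh, Known algorithms on graphs of bounded treewidth are probably optimal, *ACM Transactions on Algorithms* **14** (2018), Article 13.

[17] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proceedings of ICALP*, 2017, Article 78.

[18] S. Meusel and R. Burkard, A transportation problem with a permuted demand vector, *Mathematical Methods of Operations Research* **50** (1999), 1–7.

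[19] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences* **43** (1991), 425–440.

[20] D. Quillen, Homotopy properties of the poset of nontrivial $p$-subgroups of a group, *Advances in Mathematics* **28** (1978), 101–128.
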